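\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{The Analysis of BOME Made Easy:\\ A Short Proof Without Distance Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
BOME, introduced by Ye, Liu, Wright, Stone and Liu, solves bilevel optimization problems using gradients alone. Its main convergence theorem assumes a Polyak--{\L}ojasiewicz (PL) inner problem. The original proof, like later treatments of PL value functions, controls the inexact inner loop through the distance to an inner minimizer. We give a proof that never estimates this distance. The error in the gradient used by BOME is itself a partial gradient of the inner optimality gap, and the gap has a small gradient wherever its value is small. Two short lemmas and two telescoping sums then give the full theorem, with no uniqueness of the inner minimizer and no lower bound on the number of inner steps. A few more lines improve the rate in the number $K$ of outer steps from $K^{-1/4}$ to $K^{-1/3}$.
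\end{abstract}

\section{Introduction}

This paper concerns bilevel optimization (BO) problems of the form
\begin{equation}\label{eq:bo}
\min_{v\in\RR^m,\ \theta\in\RR^n} f(v,\theta)\qquad \text{s.t.}\qquad \theta\in\argmin_{\theta'} g(v,\theta'),
\end{equation}
in which the \emph{outer objective} $f$ and the \emph{inner objective} $g$ are smooth and may be non-convex. Such problems arise when hyperparameters $v$ are tuned for a model $\theta$ that is itself obtained by training.

The BOME algorithm of Ye et al.~\cite{bome} treats \eqref{eq:bo} without second derivatives. Their main result \cite[Theorem~1]{bome} bounds a KKT residual after $K$ outer steps, each containing $T$ inner steps, when $g(v,\cdot)$ satisfies the PL inequality. The proof takes twelve lemmas. It imports the theorem that PL implies quadratic growth \cite{karimi}, shows that the inner minimizer is Lipschitz in $v$, converts repeatedly between function values and distances, and bounds the constraint violation at every iterate by an induction over two regimes.

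All of these steps can be avoided. We obtain the following. \textbf{1)} We prove the main theorem of \cite{bome} at full strength, under weaker hypotheses. The only result from optimization that we quote is the quadratic upper bound for a function with Lipschitz gradient. The whole proof is Appendix~\ref{app:main}. \textbf{2)} The same inequalities give a faster rate, and allow the boundedness assumption on $g$ to be dropped for small step sizes and large $T$. \textbf{3)} We show that the theorem of \cite{bome} on attraction basins reduces to the main one.

\section{Background}\label{sec:background}

\textbf{The Value Function.}
Write $x=(v,\theta)$, and let
\[
g^*(v)=\min_\theta g(v,\theta),\qquad q(v,\theta)=g(v,\theta)-g^*(v)\ \ge 0 .
\]
Problem \eqref{eq:bo} asks to minimize $f$ subject to $q\le0$; this reformulation is classical \cite{outrata}. We call $q$ the \emph{gap}. Throughout, $\nabla$ is the gradient in $x$, and $\nabla_v$, $\nabla_\theta$ are its two blocks.

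\textbf{The Descent Inequality.}
If a function $h$ has a $\beta$-Lipschitz gradient, then integration along a segment gives
\begin{equation}\label{eq:descent}
h(x')\le h(x)+\ip{\nabla h(x)}{x'-x}+\tfrac{\beta}{2}\norm{x'-x}^2 .
\end{equation}

\section{Method}\label{sec:method}

\textbf{Freezing the Inner Variable.}
For a fixed $z\in\RR^n$, define the \emph{frozen gap} $p_z(v,\theta)=g(v,\theta)-g(v,z)$. Our argument rests on the identity
\begin{equation}\label{eq:identity}
q(v,\theta)=p_z(v,\theta)+q(v,z).
\end{equation}
Thus the error made by freezing is another value of $q$.

\textbf{The Algorithm.}
BOME takes a dynamic barrier step \cite{gong} with a frozen gap in place of $q$. We recall the version analyzed in \cite{bome}.

\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\textbf{Algorithm 1} (BOME \cite{bome}). \textbf{Input:} $x_0$; step sizes $\xi,\alpha>0$; $\eta>0$; an integer $T\ge0$.

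\smallskip
For $k=0,1,\dots$, with $x_k=(v_k,\theta_k)$:
\begin{enumerate}
\item Apply $\theta\mapsto\theta-\alpha\nabla_\theta g(v_k,\theta)$ to $\theta_k$ a total of $T$ times, and call the result $z_k$.
\item Set $d_k=\nabla p_{z_k}(x_k)=\nabla g(x_k)-(\nabla_v g(v_k,z_k),\,0)$.
\item Set $x_{k+1}=x_k-\xi\delta_k$, where
\[
\delta_k=\nabla f(x_k)+\lambda_kd_k,\qquad
\lambda_k=\max\Big\{\eta-\frac{\ip{\nabla f(x_k)}{d_k}}{\norm{d_k}^2},\ 0\Big\},
\]
with $\lambda_k=0$ if $d_k=0$.
\end{enumerate}
\end{minipage}}
\end{center}
In the notation of \cite{bome}, $z_k=\theta_k^{(T)}$, $d_k=\nabla\hat q(x_k)$, and the barrier is $\phi_k=\eta\norm{d_k}^2$. We abbreviate $f_k=f(x_k)$ and $q_k=q(x_k)$.

\textbf{Idea of the Proof.}
We use \eqref{eq:identity} twice. When $z$ is an exact minimizer, the PL inequality makes the last term quadratically small, so $q$ inherits a descent inequality from $p_z$. Since $q\ge0$, it follows that $\norm{\nabla q}^2=O(q)$. When $z=z_k$, the identity shows that $\nabla q(x_k)-d_k$ is the $v$-block of $\nabla q(v_k,z_k)$, and the inner loop has just made $q(v_k,z_k)$ small. The error is therefore small \emph{relative to} $\norm{d_k}$. A relative bound is the kind we need, because $\lambda_k$ may be unbounded while $\lambda_k\norm{d_k}$ stays bounded.

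\section{Analysis}

We recall the measure of stationarity in Section~\ref{sec:kkt}, state the main theorem in Section~\ref{sec:pl}, and treat attraction basins in Section~\ref{sec:multi}.

\subsection{KKT Conditions}\label{sec:kkt}

We use the residual of \cite{bome} without change:
\[
\K(x)=\min_{\lambda\ge0}\norm{\nabla f(x)+\lambda\nabla q(x)}^2+q(x).
\]
It is small when $x$ is nearly feasible and nearly stationary for the Lagrangian, for some multiplier of unrestricted size. Its relation to the optimality conditions of \eqref{eq:bo} is explained in \cite[Section~4.1]{bome}. The existence of $\nabla q$ is part of Lemma~\ref{lem:upper} below.

\subsection{Convergence with unimodal $g$}\label{sec:pl}

\begin{assumption}[PL inequality]\label{asm:pl}
Each $g(v,\cdot)$ attains its minimum, and for some $\kappa>0$ we have $\kappa\,q(x)\le\norm{\nabla_\theta g(x)}^2$ at every $x$.
\end{assumption}

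\begin{assumption}[Smoothness]\label{asm:smooth}
The gradients $\nabla f$ and $\nabla g$ exist and are $L$-Lipschitz in $x$, with $L>0$.
\end{assumption}

\begin{assumption}[Boundedness along the iterates]\label{asm:bounded}
For some $M<\infty$ and all $k$, we have $|f_k|\le M$, $\norm{\nabla f(x_k)}\le M$ and $\norm{d_k}\le2M$.
\end{assumption}

Ye et al.\ require also that the inner minimizer be unique, and they bound $|f|$, $|g|$, $\norm{\nabla f}$ and $\norm{\nabla g}$ by $M$ on the whole space. Their hypotheses imply ours with the same constants. The relaxation matters: a smooth PL function on $\RR^n$ with a unique minimizer grows quadratically \cite{karimi}, so their bound on $g$ cannot hold literally. Our proof does not exploit this conflict, and Proposition~\ref{pro:extra}(b) shows that our assumptions hold for a wide class of problems.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{asm:pl}--\ref{asm:bounded} hold, and run Algorithm~1 with $\xi,\alpha\le1/L$ and any $\eta>0$. For all $T\ge0$ and $K\ge1$,
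\[
\min_{k\le K}\K(x_k)\ \le\ \frac1K\sum_{k=0}^{K-1}\K(x_k)
=O\Big(\sqrt\xi+\sqrt{\frac{q_0}{\xi K}}+\frac1{\xi K}+e^{-\alpha\kappa T/8}\Big),
\]
with an implied constant that depends only on $\kappa$, $L$, $M$ and $\eta$.
\end{theorem}

This contains \cite[Theorem~1]{bome}, with the constants of that statement taken to be $c=0$ and $b=\alpha\kappa/8$. The proof has two further consequences.

\begin{proposition}\label{pro:extra}
Let Assumptions~\ref{asm:pl} and~\ref{asm:smooth} hold, and let $\xi,\alpha\le1/L$.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{asm:bounded}, the bound in Theorem~\ref{thm:main} improves to
\[
O\Big(\xi+\sqrt{\frac{q_0}{\xi K}}+\frac1{\xi K}+e^{-\alpha\kappa T/2}\Big).
\]
\item[(b)] Suppose that $|f|,\norm{\nabla f}\le M_0$ everywhere, and that $\xi$ and $e^{-\alpha\kappa T}$ are small enough in terms of $\kappa,L,\eta$. Then Assumption~\ref{asm:bounded} holds, with $M$ depending only on $M_0,q_0,\kappa,L,\eta$.
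\end{enumerate}
\end{proposition}

\begin{remark}
Take $T$ to be a large enough multiple of $\log K$. With $\xi=K^{-1/3}/L$, part (a) gives the rate $K^{-1/3}$. If $q_0=O(K^{-1/2})$, then $\xi=K^{-1/2}/L$ gives $K^{-1/2}$. The rates stated in \cite{bome} are $K^{-1/4}$ for a general start and $K^{-1/3}$ for a warm start.
\end{remark}

\subsection{Convergence with multimodal $g$}\label{sec:multi}

The second theorem of \cite{bome} compares $\theta$ with its \emph{attraction point} $\theta^\diamond(v,\theta)$, the limit of gradient descent on $g(v,\cdot)$ from $\theta$ with step size $\alpha$. Put $q^\diamond(v,\theta)=g(v,\theta)-g(v,\theta^\diamond(v,\theta))$, and define $\K^\diamond$ as $\K$ with $q^\diamond$ in place of $q$.

\begin{assumption}[PL inequality within attraction basins]\label{asm:local}
Every $x$ has an attraction point, and for some $\kappa>0$ we have $\kappa\,q^\diamond(x)\le\norm{\nabla_\theta g(x)}^2$ at every $x$.
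\end{assumption}

This assumption is stronger than it looks, because it forces $\theta^\diamond(v,\cdot)$ to be continuous.

\begin{proposition}\label{pro:global}
Let Assumptions~\ref{asm:smooth} and~\ref{asm:local} hold with $\alpha\le1/L$. Suppose that for each $v$,
\begin{enumerate}
\item[(i)] $\nabla_\theta g(v,\cdot)$ is bounded on $\RR^n$, or
\item[(ii)] the set of critical values of $g(v,\cdot)$ contains no interval of positive length.
\end{enumerate}
Then every attraction point is a global minimizer, so $q^\diamond=q$ and Assumption~\ref{asm:pl} holds. In case (i), $g(v,\cdot)$ is constant.
\end{proposition}

\begin{theorem}\label{thm:multi}
Under the hypotheses of Proposition~\ref{pro:global} and Assumption~\ref{asm:bounded}, with $\xi\le1/L$ and $\eta>0$, we have for all $T\ge0$ and $K\ge1$
\[
\min_{k\le K}\K^\diamond(x_k)=O\Big(\sqrt\xi+\sqrt{\frac1{\xi K}}+e^{-\alpha\kappa T/8}\Big).
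\]
\end{theorem}

The hypotheses of \cite[Theorem~2]{bome} imply (i), so that theorem follows as stated, although for a degenerate reason. Case (ii) is the substantive one. It covers every $g(v,\cdot)$ with countably many critical points. It also covers every $g(v,\cdot)$ of class $C^n$, whose critical values have measure zero by Sard's theorem \cite{sard}. In both cases Assumption~\ref{asm:local} excludes local minima at different heights, so Theorem~\ref{thm:multi} says nothing about such problems.

\section{Related Works}

Theorem~\ref{thm:main} is due in substance to Ye et al.~\cite{bome}, who built on Gong et al.~\cite{gong}. We keep their descent estimate for $f$ and their bound on $\lambda_k\norm{d_k}$. They also use a relative error bound, derived for large $T$ from quadratic growth, in the last step of their proof, and they telescope the gap in their multimodal analysis. A multi-objective extension \cite{forum} assumes a strongly convex inner problem and, as we do, imposes a bound only along the iterates. Other algorithms reach faster rates in related settings \cite{shen,abolfazli}.

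The closest later analysis of the outer loop is by Cao et al.~\cite{cao}. They study simple bilevel problems, where there is no outer variable and the constraint gradient is known exactly. Our inequalities \eqref{eq:q} and \eqref{eq:f} are inexact versions of their Lemma~5.1. The absorption step in Proposition~\ref{pro:extra}(a) follows their Lemmas~5.3 and~5.4, and they obtain the exponent $1/3$ in that setting. Their analysis involves neither a value function nor an inner loop, so it does not cover BOME.

Smoothness of a PL value function was proved by Nouiehed et al.~\cite[Lemma~A.5]{nouiehed}. The device behind our Lemma~\ref{lem:upper}, applying the PL inequality at a frozen optimizer, is used by Ha~\cite[Lemma~B.2]{ha} to prove differentiability. To bound the gradient error, that proof then follows a gradient flow and estimates the distance to an optimizer. Our Lemma~\ref{lem:error} removes this stage. It combines \eqref{eq:identity} with two textbook arguments: the gradient bound for a nonnegative smooth function, and Polyak's contraction \cite{polyak}. It also compares the error directly with $d_k$, which removes the threshold on $T$.

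The continuity argument in Proposition~\ref{pro:global} is a discrete form of {\L}ojasiewicz's finite-length argument. Boumal et al.~\cite[Proposition~4.2]{boumal} give the corresponding statement for the gradient flow of a globally PL function.

\section{Conclusion and Future Work}

The convergence theorem for BOME follows from one identity for the gap and the descent inequality, with no information about where the inner minimizers lie. Our bound holds for every $T$, but it tends to zero only as $T$ grows, so it does not explain the good performance with $T=1$ reported in \cite{bome}. Local minima at different heights call for a hypothesis other than Assumption~\ref{asm:local}, and we leave them for future work.

\appendix

\section{Proof of the Main Result in Section~\ref{sec:pl}}\label{app:main}

We use three constants:
\[
\ell=2L+\frac{2L^2}{\kappa},\qquad
\eps=\sqrt{\frac{2\ell}{\kappa}}\;e^{-\alpha\kappa T/4},\qquad
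B=2(1+\eta)M .
\]

\subsection{Technical Lemmas}

Both lemmas need only Assumptions~\ref{asm:pl} and~\ref{asm:smooth} and $\alpha\le1/L$.

\begin{lemma}\label{lem:upper}
The gap $q$ is differentiable, and for all $x,x'$,
\[
q(x')\le q(x)+\ip{\nabla q(x)}{x'-x}+\tfrac\ell2\norm{x'-x}^2
\qquad\text{and}\qquad
\norm{\nabla q(x)}^2\le2\ell\,q(x).
\]
\end{lemma}

\begin{lemma}\label{lem:error}
For every $k$, we have $\kappa q_k\le\norm{d_k}^2$ and $\norm{\nabla q(x_k)-d_k}\le\eps\norm{d_k}$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

The definition of $\lambda_k$ gives, also when $d_k=0$,
\begin{equation}\label{eq:step}
\ip{d_k}{\delta_k}\ge\eta\norm{d_k}^2\ \text{ with equality if }\lambda_k>0,
\qquad
\lambda_k\norm{d_k}\le\eta\norm{d_k}+\norm{\nabla f(x_k)} .
\end{equation}
By Assumption~\ref{asm:bounded}, each of $\norm{d_k}$, $\lambda_k\norm{d_k}$ and $\norm{\delta_k}$ is therefore at most $B$.

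The two lemmas and \eqref{eq:step} bound the decrease of $q$:
\begin{equation}\label{eq:q}
\frac{q_k-q_{k+1}}{\xi}
\ \ge\ \eta\norm{d_k}^2-\eps\norm{d_k}\norm{\delta_k}-\frac{\ell\xi}{2}\norm{\delta_k}^2
\ \ge\ \eta\norm{d_k}^2-B^2\Big(\eps+\frac{\ell\xi}2\Big).
\end{equation}
Likewise \eqref{eq:descent}, $\xi\le1/L$ and \eqref{eq:step} bound the decrease of $f$:
\begin{equation}\label{eq:f}
\frac{f_k-f_{k+1}}{\xi}
\ge\ip{\delta_k-\lambda_kd_k}{\delta_k}-\tfrac12\norm{\delta_k}^2
=\tfrac12\norm{\delta_k}^2-\eta\lambda_k\norm{d_k}^2
\ge\tfrac12\norm{\delta_k}^2-\eta B\norm{d_k}.
\end{equation}
Choosing $\lambda=\lambda_k$ in the definition of $\K$ and using Lemma~\ref{lem:error},
\begin{equation}\label{eq:K}
\K(x_k)\ \le\ \big(\norm{\delta_k}+\eps\lambda_k\norm{d_k}\big)^2+q_k
\ \le\ 2\norm{\delta_k}^2+2\eps^2B^2+\norm{d_k}^2/\kappa .
\end{equation}

Let $D$ and $\Delta$ be the root mean squares of $\norm{d_k}$ and $\norm{\delta_k}$ over $0\le k<K$. The mean of $\norm{d_k}$ is at most $D$. Average \eqref{eq:q} and \eqref{eq:f} over $k$. The left sides telescope, and $q_K\ge0$ and $f_0-f_K\le2M$, so
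\begin{equation}\label{eq:avg}
D^2\le\frac{q_0}{\eta\xi K}+\frac{B^2}{\eta}\Big(\eps+\frac{\ell\xi}2\Big),
\qquad
\Delta^2\le\frac{4M}{\xi K}+2\eta BD .
\end{equation}
Finally, average \eqref{eq:K} and use $D^2\le BD$:
\[
\frac1K\sum_{k=0}^{K-1}\K(x_k)
\le\frac{8M}{\xi K}+2\eps^2B^2+\Big(4\eta+\frac1\kappa\Big)BD
=O\Big(\frac1{\xi K}+\eps^2+\sqrt{\frac{q_0}{\xi K}}+\sqrt\eps+\sqrt\xi\Big).
\]
Both $\eps^2$ and $\sqrt\eps$ are $O(e^{-\alpha\kappa T/8})$. \qed

\subsection{Proofs of Technical Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Fix $x=(v,\theta)$ and a minimizer $z$ of $g(v,\cdot)$, so that $\nabla_\theta g(v,z)=0$. For any $x'=(v',\theta')$, identity \eqref{eq:identity}, the PL inequality and smoothness give
\[
0\ \le\ q(x')-p_z(x')\ =\ q(v',z)\ \le\ \frac1\kappa\norm{\nabla_\theta g(v',z)}^2\ \le\ \frac{L^2}{\kappa}\norm{x'-x}^2 .
\]
Hence $q(x)=p_z(x)$, and $q$ is differentiable at $x$ with $\nabla q(x)=\nabla p_z(x)$. Since $\nabla p_z$ is $2L$-Lipschitz, adding \eqref{eq:descent} for $p_z$ to this bound proves the first inequality. For the second, take $x'=x-\nabla q(x)/\ell$ in the first and use $q(x')\ge0$.
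\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:error}]
The $\theta$-block of $d_k$ is $\nabla_\theta g(x_k)$, so the PL inequality gives $\kappa q_k\le\norm{d_k}^2$. By \eqref{eq:descent} and $\alpha\le1/L$, each inner step lowers $q(v_k,\cdot)$ by at least $\frac\alpha2\norm{\nabla_\theta g}^2\ge\frac{\alpha\kappa}2q$. Thus $q(v_k,z_k)\le e^{-\alpha\kappa T/2}q_k$. Differentiating \eqref{eq:identity} with $z=z_k$ held fixed gives $\nabla q(x_k)-d_k=(\nabla_vq(v_k,z_k),\,0)$. By Lemma~\ref{lem:upper},
\[
\norm{\nabla q(x_k)-d_k}^2\le\norm{\nabla q(v_k,z_k)}^2\le2\ell\,q(v_k,z_k)\le2\ell e^{-\alpha\kappa T/2}q_k\le\eps^2\norm{d_k}^2 .\qedhere
\]
\end{proof}

\section{Proof of the Refinements in Section~\ref{sec:pl}}

We prove Proposition~\ref{pro:extra}. Put $s=(\eps^2+\eta\ell\xi)/\eta^2$. Neither \eqref{eq:step} nor the first inequality of \eqref{eq:q} uses Assumption~\ref{asm:bounded}. Inserting $\eps\norm{d_k}\norm{\delta_k}\le\frac\eta2\norm{d_k}^2+\frac{\eps^2}{2\eta}\norm{\delta_k}^2$ into the latter gives
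\begin{equation}\label{eq:sharp}
\frac{q_k-q_{k+1}}{\xi}\ \ge\ \frac\eta2\big(\norm{d_k}^2-s\norm{\delta_k}^2\big).
\end{equation}

\textbf{Part (a).} Let $A=\sqrt{2q_0/(\eta\xi K)}$. Averaging \eqref{eq:sharp} yields $D^2\le A^2+s\Delta^2$. By \eqref{eq:avg},
\[
\Delta^2\le\frac{4M}{\xi K}+2\eta B\big(A+\sqrt s\,\Delta\big)
\le\frac{4M}{\xi K}+2\eta BA+2\eta^2B^2s+\frac{\Delta^2}{2},
\]
so $\Delta^2=O(1/(\xi K)+A+s)$. Also $D^2\le A^2+sB^2=O(1/(\xi K)+s)$, because $q_0\le B^2/\kappa$. Now average \eqref{eq:K}, and note that $s+\eps^2=O(\xi+e^{-\alpha\kappa T/2})$.

\textbf{Part (b).} The smallness condition we need is $\eps^2+\eta\ell\xi\le1/4$. By \eqref{eq:step}, $\norm{\delta_k}\le2M_0+\eta\norm{d_k}$, and so $s\norm{\delta_k}^2\le2M_0^2/\eta^2+\norm{d_k}^2/2$. Then \eqref{eq:sharp} and Lemma~\ref{lem:error} give
\[
q_{k+1}\le q_k-\xi\Big(\frac{\eta\kappa}{4}q_k-\frac{M_0^2}{\eta}\Big).
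\]
The gap can thus increase only when $q_k<4M_0^2/(\kappa\eta^2)$, and then by at most $M_0^2/(\eta L)$. Hence, for all $k$,
\[
q_k\le Q:=\max\Big\{q_0,\ \frac{4M_0^2}{\kappa\eta^2}+\frac{M_0^2}{\eta L}\Big\}.
\]
Since $\eps\le1/2$, the two lemmas give $\norm{d_k}\le2\norm{\nabla q(x_k)}\le2\sqrt{2\ell Q}$. Take $M=\max\{M_0,\sqrt{2\ell Q}\}$. \qed

\section{Proof of the Result in Section~\ref{sec:multi}}

\begin{proof}[Proof of Proposition~\ref{pro:global}]
Fix $v$. Write $G=g(v,\cdot)$, $\pi=\theta^\diamond(v,\cdot)$, $u=G-G\circ\pi$ and $P(\theta)=\theta-\alpha\nabla G(\theta)$. Then $\pi=\lim_tP^t$ and $\pi\circ P=\pi$. Each value of $\pi$ is a fixed point of $P$, hence a critical point of $G$. By \eqref{eq:descent}, $G$ does not increase along orbits of $P$, so $u\ge0$. Together with Assumption~\ref{asm:local}, the same inequality gives
\[
0\le u(P(\theta))\le u(\theta)-\tfrac\alpha2\norm{\nabla G(\theta)}^2\le r^2u(\theta),\qquad r=e^{-\alpha\kappa/4}.
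\]
It follows that
\[
\norm{P^{t+1}(\theta)-P^t(\theta)}^2\le2\alpha\,u(P^t(\theta))\le\frac{2\alpha}{\kappa}\,r^{2t}\norm{\nabla G(\theta)}^2 .
\]
Taking square roots and summing, we obtain
\begin{equation}\label{eq:tail}
\norm{\pi(\theta)-P^t(\theta)}\le Cr^t\norm{\nabla G(\theta)},\qquad C=\frac{\sqrt{2\alpha/\kappa}}{1-r}.
\end{equation}
So $\pi$ is a locally uniform limit of continuous maps, and is continuous.

We claim that $G\circ\pi$ is constant. In case (ii), its range is a connected set of critical values, hence a single point. In case (i), \eqref{eq:tail} with $t=0$ gives an $R>0$ with $\norm{\pi(\theta)-\theta}\le R$ for all $\theta$. For any $z\in\RR^n$, the continuous map $\theta\mapsto z+\theta-\pi(\theta)$ sends the closed ball of radius $R$ about $z$ into itself. By Brouwer's theorem it has a fixed point, at which $\pi(\theta)=z$. Thus every $z$ is critical, and $G$ itself is constant.

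Since $G\ge G\circ\pi$ everywhere, the constant value of $G\circ\pi$ is the minimum of $G$, and it is attained at every $\pi(\theta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
By Proposition~\ref{pro:global}, $\K^\diamond=\K$ and Theorem~\ref{thm:main} applies. Lemma~\ref{lem:error} gives $q_0\le B^2/\kappa$. If $\xi K\ge1$, the claim follows from $1/(\xi K)\le1/\sqrt{\xi K}$. If $\xi K<1$, it follows from $\K(x_0)\le M^2+q_0=O(1)$.
\end{proof}

\end{document}
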